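# SAMPLING EXPONENTS: ISOMORPHISM INVARIANTS FROM THE ESTIMATION OF JOINT DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

For an ergodic finite-alphabet process of entropy $H$, let $S$ and $V$ be the exponential growth rates in $k$ of the sample lengths needed for the empirical $k$-block distribution to approach the true one in $\bar d$-distance and in variational distance. Ornstein and Weiss showed that $S=H$ for Bernoulli processes, and Marton and Shields that $V=H$ for weak Bernoulli processes. It is shown here that $S$ cannot increase under stationary coding, and so is an isomorphism invariant. A second invariant, $V_*$, is the infimum of $V$ over all isomorphic processes. The main result is that $H\le S\le V_*\le\infty$ are the only relations among these invariants: every such triple with $0<H<\infty$ occurs for a K-process. The examples are not stationary codings of any strongly mixing sequence. In contrast, for every ergodic process, a sample of length $n=2^i$ predicts the frequencies of blocks of length $(\log n)/(H+\varepsilon)$ in the next $n$ symbols of the same path, with variational error tending to 0 in probability along a set of $i$ of density 1.

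*Key words and phrases.* Empirical distribution, entropy, isomorphism invariant, K-process, $\bar d$-distance.

**1. Introduction.** How long must an ergodic process be observed before the frequencies of its $k$-blocks can be trusted? Two theorems answer this question in terms of the entropy $H$. Ornstein and Weiss (1990) considered Bernoulli processes, that is, processes isomorphic to i.i.d. processes. They proved that the empirical $k$-block distribution of a sample of length $n$ approaches the true distribution in $\bar d$-distance if $k\le(\log n)/H$. Marton and Shields (1994, 1996) obtained convergence in the stronger variational distance, for weak Bernoulli processes and $k\le(\log n)/(H+\varepsilon)$. Steif (1997) extended their result to certain random fields.

Some hypothesis is needed in both theorems. Any prescribed sequence $k(n)\to\infty$ fails for some ergodic process, even in $\bar d$-distance [see Shields (1996), Section III.3]. The waiting-time example of Shields (1993) shows that the variational statement can fail even for a Bernoulli process.

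This leaves two questions. Is the necessary sample length a property of the underlying measure-preserving transformation, rather than of the partition through which it is observed? If so, is it determined by entropy, at least for processes with trivial tail, the K-processes?

Write the necessary sample length as $2^{kS}$ for the $\bar d$-distance and as $2^{kV}$ for the variational distance. Let $V_*$ be the infimum of the values of $V$ that can be reached by invertible recoding. In outline, the results are these.

1. The exponent $S$ is an isomorphism invariant. Like entropy, it does not increase under stationary coding, and $H\le S\le V_*$.
2. Every triple $H\le S\le V_*\le\infty$ with $0<H<\infty$ occurs for a K-process. These examples are not stationary codings of strongly mixing sequences.
3. If the sample is used to predict its own continuation, then $(\log n)/(H+\varepsilon)$ is a valid block length for every ergodic process, in probability and at most dyadic sample lengths.

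The first statement has a short proof. It builds on the remark of Marton and Shields (1994, Section 4) that $\bar d$-admissibility passes to $\bar d$-limits.

The second statement is the main result. It shows that entropy, $\bar d$-estimation and variational estimation define three different invariants, which coincide on the Bernoulli class. When $S>H$, the Ornstein–Weiss conclusion fails for every finite generator. When $H=S<V_*$, it holds for every finite generator, while the Marton–Shields conclusion holds for none. The examples with $H=V$ show that the Marton–Shields conclusion does not force a K-process to be Bernoulli.

Uncountable families of nonisomorphic K-processes of equal entropy go back to Ornstein and Shields (1973), and Austin (2014) gave a numerical invariant for random walks in random scenery. The point here is that a quantity defined for all ergodic processes by the simplest estimation problem separates such a family. The closest general invariants known to us are those of Katok and Thouvenot (1997) and Ferenczi (1997). They count the Hamming balls needed to cover most $k$-blocks, and at exponential scale they give back the entropy. For $S$, the centers must come from one stretch of one sample path, with the right frequencies. Since finitely observable invariants are functions of entropy [Ornstein and Weiss (2007)], it also follows that $S$ has no estimator that is consistent for all ergodic processes.

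Section 2 contains the definitions and exact statements. The results on the invariants are proved in Section 3, and the third statement in Section 4.

**2. Definitions and statements of results.** A *process* is an ergodic probability measure $\mu$ for the shift $T$ on $A^{\mathbb Z}$, where $A$ is finite. We write $x_i^j=(x_i,\dots,x_j)$, and $\mu_k$ for the distribution of $x_1^k$. Logarithms are to base 2, and $H=H(\mu)$ is the entropy.

A *K-process* is one whose tail $\sigma$-field $\bigcap_g\sigma(x_g^\infty)$ is trivial. A stationary sequence, with any state space, is *strongly mixing* if $|P(E\cap F)-P(E)P(F)|\to0$ as $g\to\infty$, uniformly over $E\in\sigma(x_{-\infty}^0)$ and $F\in\sigma(x_g^\infty)$.

A *stationary coding* of $\mu$ is its image under a measurable map $x\mapsto y$ that commutes with the shift. The two processes are *isomorphic* if the map is invertible almost everywhere. The coding is *finite*, of half-width $w$, if $y_0$ is a function of $x_{-w}^w$. Any stationary coding can be approximated by a finite coding $y'$ with $P(y_0\ne y_0')$ as small as desired.

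The *empirical $k$-block distribution* is
$$\hat\mu_{k,n}=\hat\mu_{k,n}(x)=\frac1n\sum_{i=1}^n\delta_{x_i^{i+k-1}}.$$
For distributions $p,q$ on $A^k$, put $|p-q|=\sum_u|p(u)-q(u)|$. Let $\bar d_k(p,q)$ be the least expected fraction of disagreeing places over all couplings of $p$ and $q$. Both distances are convex, and $\bar d_k(p,q)\le|p-q|/2$. If $p',q'$ are the marginals on the first $k'$ places, then
$$|p'-q'|\le|p-q|,\qquad k'\bar d_{k'}(p',q')\le k\,\bar d_k(p,q)\le k'\bar d_{k'}(p',q')+k-k'. \tag{1}$$
For processes, $\bar d(\mu,\nu)$ is the least value of $P(x_0\ne y_0)$ over stationary couplings.

We consider only sequences with $k(n)\to\infty$ and $k(n)/n\to0$. For these it does not matter whether one uses $n$ windows, as above, or the $n-k+1$ windows inside $x_1^n$. A sequence is *admissible* for $\mu$ if $|\hat\mu_{k(n),n}-\mu_{k(n)}|\to0$ almost surely, and *$\bar d$-admissible* if the same holds for $\bar d_{k(n)}$.

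For $R>0$, let $k_R(n)=\lfloor(\log n)/R\rfloor$. The *sampling exponents* are
$$\begin{aligned}
S(\mu)&=\inf\{R:\ k_R\text{ is }\bar d\text{-admissible for }\mu\},\\
V(\mu)&=\inf\{R:\ k_R\text{ is admissible for }\mu\},\\
V_*(\mu)&=\inf\{V(\nu):\ \nu\text{ is isomorphic to }\mu\},
\end{aligned}$$
where $\inf\emptyset=\infty$. By (1), $k_R$ is $\bar d$-admissible for every $R>S$ and admissible for every $R>V$.

**THEOREM 1.** *If $\nu$ is a stationary coding of $\mu$, then every sequence that is $\bar d$-admissible for $\mu$ is $\bar d$-admissible for $\nu$. In particular $S(\nu)\le S(\mu)$, and $S$ is an isomorphism invariant.*

**COROLLARY 1.** *For every process, $H\le S\le V_*\le V$. If $0<S<\infty$, then $k_R$ is $\bar d$-admissible if and only if $R\ge S$. For a Bernoulli process, $H=S=V_*$.*

The main theorem says that nothing more can be said about the three invariants.

**THEOREM 2.** *Let $0<h<\infty$ and $h\le s\le v\le\infty$. There is a K-process $\mu$ such that*
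$$H(\mu)=h,\qquad S(\mu)=s,\qquad V_*(\mu)=V(\mu)=v.$$
*Moreover, $V(\nu)\ge v$ for every process $\nu$ of which $\mu$ is a stationary coding.*

The construction has two further consequences.

**COROLLARY 2.** *For every sequence $k(n)$ as above there is a K-process $\mu$ such that $k(n)$ is not $\bar d$-admissible for any process isomorphic to $\mu$.*

**THEOREM 3.** *The process constructed for Theorem 2 is not a $\bar d$-limit of strongly mixing processes. Hence it is not a stationary coding of any strongly mixing sequence, and in particular it is not Bernoulli.*

The last theorem identifies a problem for which entropy is always enough.

**THEOREM 4.** *For every process $\mu$ and every $\varepsilon>0$ there is a set $I$ of positive integers, of density 1, with the following property. If $n=2^i$ and $k=k_{H+\varepsilon}(n)$, then*
$$|\hat\mu_{k,n}(x)-\hat\mu_{k,n}(T^nx)|\to0$$
*in probability as $i\to\infty$ in $I$.*

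**3. Proofs of results.** We begin with the general facts.

PROOF OF THEOREM 1. Let $x\mapsto y$ be the coding. Let $x\mapsto y'$ be a finite coding of half-width $w$ with $P(y_0\ne y_0')<\varepsilon$. Define a map $f$ on $A^k$ by applying the finite coding wherever its window fits and writing a fixed symbol in the other $2w$ places. Changing one symbol of the argument changes at most $2w+1$ symbols of the image, so
$$\bar d_k(f\hat\mu_{k,n},f\mu_k)\le(2w+1)\,\bar d_k(\hat\mu_{k,n},\mu_k).$$
Pairing $f(x_i^{i+k-1})$ with $y_i^{i+k-1}$ gives $\bar d_k(f\mu_k,\nu_k)\le\varepsilon+2w/k$, and also
$$\bar d_k(f\hat\mu_{k,n},\hat\nu_{k,n})\le\frac1n\bigl|\{1\le i<n+k:\ y_i\ne y_i'\}\bigr|+\frac{2w}k .$$
If $k=k(n)$ is $\bar d$-admissible for $\mu$, these three bounds and the ergodic theorem give $\limsup\bar d_k(\hat\nu_{k,n},\nu_k)\le2\varepsilon$ almost surely. Let $\varepsilon\to0$. □

PROOF OF COROLLARY 1. Let $R<R'<H$ and $k=k_R(n)$. For small $\delta$ and large $n$, at most $2^{kR'}$ strings differ in at most $\delta k$ places from one of the $n$ observed blocks. By the Shannon–McMillan theorem their $\mu_k$-measure tends to 0. Thus $\liminf\bar d_k(\hat\mu_{k,n},\mu_k)\ge\delta$, which proves $S\ge H$.

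If $\nu$ is isomorphic to $\mu$, then $S(\mu)=S(\nu)\le V(\nu)$, so $S\le V_*$. If $0<S<\infty$, then (1) bounds the limiting $\bar d$-error for $k_S$ by $1-S/R$ for every $R>S$, so $k_S$ is $\bar d$-admissible. The last assertion holds because $k_R$ is admissible for an i.i.d. process whenever $R>H$ [Marton and Shields (1994), Theorem 2]. □

All the upper bounds below use one second-moment estimate.

**LEMMA 1.** *Let $\xi_1,\dots,\xi_n$ take values in a finite set $F$, and let $p_i$ be the conditional distribution of $\xi_i$ given some $\sigma$-field $\mathcal G_i$. Put $d_i(u)=1\{\xi_i=u\}-p_i(u)$. Suppose that, for each $u$ and $i$, there are at most $2w$ indices $i'$ with $E\,d_i(u)d_{i'}(u)\ne0$. Then, for $B\subset F$,*
$$E\sum_{u\in B}\Bigl|\frac1n\sum_id_i(u)\Bigr|\le\Bigl(\frac{2w|B|}n\Bigr)^{1/2}.$$

PROOF. We have $E(\sum_id_i(u))^2\le2w\sum_iE\,d_i(u)^2\le2w\sum_iP(\xi_i=u)$. Sum over $u$ and apply the Cauchy–Schwarz inequality. □

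To pass from $B$ to all of $F$ we use the following inequality for probability vectors:
$$|p-q|\le2\sum_{u\in B}|p(u)-q(u)|+2q(F\setminus B). \tag{2}$$

We turn to the construction. A zero-entropy sequence, the scenery, is built in stages and then read by a walker who pauses at random. This way of making K-processes is due to Meilijson (1974). Feldman (1976) combined it with words that stay far apart under insertions and deletions, and Lemma 3 below is an estimate of his type.

The new feature is the exact control of two scales. Each word of a given stage repeats a cycle of about $N^m$ words of the previous stage, of which there are $N$ kinds. Windows a little shorter than $m$ words cannot tell the cycles apart, while windows a little longer can. The number of repetitions then fixes $S$. At stage $j$, every $j$th place of the cycle is overwritten by a second cycle, which can be recognized in shorter windows. The $\bar d$-distance ignores these places because $1/j\to0$. No recoding can hide them from the variational distance, because $\sum1/j=\infty$.

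Fix $h,s,v$ as in Theorem 2. For $j\ge3$, put
$$m_j=j^3,\qquad r_j=\max\{j,\lfloor j^2s/v\rfloor\},$$
where $s/v$ means 0 if $v=\infty$. Thus $jr_j\le m_j$. Also put
$$N_{j+1}=N_j^{4m_j},\qquad P_j=jN_j^{m_j},\qquad \varepsilon_j=22m_jN_j^{-1/4},\qquad\varepsilon_2=0.$$
Take $N_3$ to be a fourth power so large that $\sum\varepsilon_j\le1/24$. In particular $N_j^{1/4}\ge528m_j$. The subscript $j$ is dropped when it is fixed. A *substring* consists of consecutive terms, while a *subsequence* need not.

**LEMMA 2.** *For each $j\ge3$ there are sequences $b_t,e_t:\mathbb Z\to\{1,\dots,N\}$, $1\le t\le N_{j+1}$, of periods $P$ and $N^r$ respectively, such that the following hold. Here*
$$c_t(i)=\begin{cases}e_t(i/j),&\text{if }j\text{ divides }i,\\ b_t(i),&\text{otherwise.}\end{cases}$$

(a) *Over one period, the empirical distributions of the $j(r-1)$-blocks of $c_t$ and of the $(m-1)$-blocks of $b_t$ are within variational distance $N^{-1/4}$ of uniform.*

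(b) *If $t\ne t'$, substrings of $c_t$ and $c_{t'}$ of length $N^{1/4}$ have no common subsequence of length $22m$.*

(c) *Let $(q,f_t)$ be either $(m,c_t)$ or $(r,e_t)$. Any given string of length $g\le2q$ is a subsequence of some length-$2q$ substring of $f_t$ for at most a fraction $4j\,4^qN^{q-g}$ of the indices $t$.*

PROOF. Choose the entries in one period of $b$ and of $e$ independently and uniformly. By Lemma 1, the empirical distributions of the $(m-1)$-blocks of $b$ and of the $(r-1)$-blocks of $e$ are each at expected distance at most $(2m/N)^{1/2}$ from uniform.

Given $e$, disjoint blocks of $c$ are independent. Since $j(r-1)\le m-1$, the same bound holds for the distance between the empirical distribution of the $j(r-1)$-blocks of $c$ and its conditional mean. That mean is an average, over starting places mod $j$, of products of the empirical $(r-1)$-block distribution of $e$ with a uniform distribution. By Markov's inequality, (a) therefore fails with probability at most $3(2m)^{1/2}N^{-1/4}\le1/2$.

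Now choose the pairs $(b_t,e_t)$ independently, each conditioned on (a). For each pair, the conditioning multiplies probabilities by at most 2. Before conditioning, any $N^{1/4}$ consecutive entries of $c_t$, or of $e_t$, are independent and uniform. Hence (b) fails with probability at most
$$4(N_{j+1}P)^2\,(N^{1/4})^{44m}N^{-22m}=4j^2N^{-m}.$$

For (c), put $\pi=j4^qN^{q-g}\ge N^{-q}$. A given string occurs in the stated way in $f_t$ with probability at most $2\pi$, independently for different $t$. By Chebyshev's inequality, the fraction of such $t$ exceeds $4\pi$ with probability at most $1/(2\pi N_{j+1})$. There are at most $2N^{2q}$ strings, so each of the two cases of (c) fails with probability at most $N^{3q}/N_{j+1}\le N^{-m}$. The failure probabilities add up to less than 1. □

Let $M_3,M_4,\dots$ be positive integers. They are arbitrary until the proof of Theorem 2. We define $N_j$ *types* of *$j$-word*, all of length $\ell_j$. The 3-words are the single letters $1,\dots,N_3$. The $(j+1)$-word of type $t$ is the concatenation of the $j$-words of types
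$$c_t(0),\ c_t(1),\ \dots,\ c_t(M_jP_j-1).$$
Thus $\ell_{j+1}=M_jP_j\ell_j$, and $\ell_j\ge N_j^{1/4}$ for $j\ge4$.

Let $\operatorname{lcs}(u,u')$ be the length of a longest common subsequence of two strings. Then
$$\operatorname{ed}(u,u')=|u|+|u'|-2\operatorname{lcs}(u,u')$$
is the least number of insertions and deletions that turn $u$ into $u'$, and it is a metric.

**LEMMA 3.** *If $u,u'$ are substrings of $j$-words of different types, both of length $\ell\ge4\varepsilon_{j-1}\ell_j$, then $\operatorname{ed}(u,u')\ge\ell$.*

PROOF. Put $\alpha_3=0$ and $\alpha_{j+1}=\alpha_j+\varepsilon_{j-1}+2\varepsilon_j$, so that $\alpha_j\le1/8$. It suffices to prove, for substrings of any lengths, that
$$\operatorname{lcs}(u,u')\le\alpha_j(|u|+|u'|)+\varepsilon_{j-1}\ell_j. \tag{3}$$
This is clear for $j=3$. Assume it for $j$, and let $u,u'$ come from $(j+1)$-words of different types. Together they meet $p$ of the constituent $j$-words, where $p\ell_j\le|u|+|u'|+4\ell_j$.

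Fix a common subsequence. Join a constituent on one side to a constituent on the other if they contain a matched pair of symbols. The edges do not cross, so there are at most $p$ of them. The symbols matched along different edges span disjoint substrings of $u$, and likewise of $u'$. By (3), the edges joining different types account for at most $\alpha_j(|u|+|u'|)+p\varepsilon_{j-1}\ell_j$ matched pairs.

Among the edges joining equal types, take a maximal family with no shared endpoints. It gives a common subsequence of the two strings of types. By Lemma 2(b), any $22m$ successive edges of the family span more than $N^{1/4}$ constituents on one side. The family therefore has at most $\varepsilon_jp+22m$ edges. Every edge joining equal types shares an endpoint with the family, so these edges account for at most $2\ell_j(\varepsilon_jp+22m)$ matched pairs.

Adding the two bounds gives
$$\operatorname{lcs}(u,u')\le\alpha_{j+1}(|u|+|u'|)+45m\ell_j .$$
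Since $45m\le\varepsilon_jP_j$, this is (3) for $j+1$. □

A *scenery* $z$ is a doubly infinite sequence of letters together with a parsing. The parsing consists, for each $j$, of a partition of $\mathbb Z$ into *$j$-intervals* of length $\ell_j$, each labelled by a type. The letters are the types of the 3-intervals, and each $(j+1)$-interval is divided into $j$-intervals according to the rule for words. The sceneries form a nonempty compact shift-invariant set. Fix an ergodic invariant measure $\zeta$ on it.

By invariance, the position of the site 0 in its $j$-interval is uniformly distributed. Let $\theta_j$ be the type of that interval. Its distribution is an average of the letter frequencies of the $c_t$. Hence, by Lemma 2(a),
$$\text{the distribution of }\theta_j\text{ is within }N_j^{-1/4}\text{ of uniform.} \tag{4}$$
At most $\ell_jN_j^2$ strings of length $\ell_j$ occur in sceneries. By submultiplicativity, only $2^{o(k)}$ strings of length $k$ occur.

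Let $\omega$ be an i.i.d. finite-alphabet sequence of entropy $h$ and law $\beta$, independent of $z$. Choose a letter of probability $a\in(0,1)$, and let $\eta_i$ be the indicator that $\omega_i$ is this letter. Define the walk by $\sigma_0=0$ and $\sigma_i-\sigma_{i-1}=\eta_i$, and put
$$X_i=(\omega_i,z_{\sigma_i}),\qquad i\in\mathbb Z.$$
Here $z_{\sigma_i}$ is only the letter at the site $\sigma_i$. The sequence $(T^i\omega,T^{\sigma_i}z)$ is stationary, and hence so is $X$. Let $\mu$ be the law of $X$ and $A$ its alphabet. We write $\tau_j=\ell_j/a$ for the mean time needed to cross a $j$-interval.

The *trace* of a string over $A$ is the list of its second coordinates at the places where the first coordinate is the chosen letter. The trace of $X_{i+1}^{i'}$ is $z_{\sigma_i+1}^{\sigma_{i'}}$. Changing one symbol of a string moves its trace by at most 2 in the metric $\operatorname{ed}$.

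**LEMMA 4.** *The law $\mu$ is a K-process of entropy $h$.*

PROOF. The block $X_1^k$ determines $\omega_1^k$ and is determined by $(\omega_1^k,z_0^k)$. Its entropy is therefore $kh+o(k)$.

Tail triviality is a case of Meilijson's theorem, and we include the argument. If $E$ is a tail event, then for each $g$ it is determined by $\omega_{g+1}^\infty$ and $T^{\sigma_g}z$. Hence $P(E\mid z,\omega_1^g)=\phi_g(T^{\sigma_g}z)$ for some $0\le\phi_g\le1$. For $l\le g$,
$$\phi_l=\sum_iP(\sigma_{g-l}=i)\,\phi_g\circ T^i\qquad\zeta\text{-a.e.}$$
The variational distance between the binomial law of $\sigma_{g-l}$ and its translate by 1 tends to 0 as $g\to\infty$. So $\phi_l$ is invariant, and hence constant. Thus $E$ is independent of $(z,\omega_1^l)$ for every $l$, and $P(E)$ is 0 or 1. □

The next two lemmas give the upper bounds on the exponents. Let $\zeta_\kappa$ be the distribution of $\kappa$ consecutive letters of the scenery. Let $\hat\zeta_{\kappa,n}$ be the empirical distribution of the $\kappa$-blocks that start at the sites $0,\dots,n-1$.

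**LEMMA 5.** *Put $\Delta=4N_j^{-1/4}+8P_j\ell_j/n$. For every scenery,*
$$\begin{aligned}
|\hat\zeta_{\kappa,n}-\zeta_\kappa|&\le\Delta&&\text{if }\kappa\le(j(r_j-1)-1)\ell_j,\\
\bar d_\kappa(\hat\zeta_{\kappa,n},\zeta_\kappa)&\le\Delta+2/j&&\text{if }\kappa\le(m_j-2)\ell_j.
\end{aligned}$$

PROOF. Let $w=j(r-1)$ in the first case and $w=m-1$ in the second. A $\kappa$-block is determined by its starting position in a $j$-interval and by $w$ consecutive types. Let $\lambda$ be its distribution when these data are independent and uniform.

Apart from at most $2P\ell_j$ sites, the range $0,\dots,n-1$ consists of complete periods, each spelling the words of types $c_t(0),\dots,c_t(P-1)$ for some $t$. Reading the blocks of a period cyclically changes their empirical distribution by at most $2w/P\le N^{-1/4}$.

In the first case, Lemma 2(a) now gives $|\hat\zeta_{\kappa,n}-\lambda|\le\Delta/2$. In the second case, first replace $c_t$ by $b_t$. This alters at most a fraction $1/j$ of the sites of the period, so $\bar d_\kappa(\hat\zeta_{\kappa,n},\lambda)\le\Delta/2+1/j$. By convexity the same bounds hold for $\zeta_\kappa=E\hat\zeta_{\kappa,n}$. The triangle inequality completes the proof. □

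**LEMMA 6.** *Let $R>h$, $0<\gamma<1$, $k=k_R(n)$ and $\kappa=\lceil(1+\gamma)ak\rceil$. There is an integer $C$ such that, almost surely as $n\to\infty$ through the $C$th powers,*
$$\begin{aligned}
|\hat\mu_{k,n}-\mu_k|&\le|\hat\zeta_{\kappa,\sigma_n}-\zeta_\kappa|+o(1),\\
\bar d_k(\hat\mu_{k,n},\mu_k)&\le2\,\bar d_\kappa(\hat\zeta_{\kappa,\sigma_n},\zeta_\kappa)+o(1).
\end{aligned}$$

PROOF. For $0\le i<n$, let $u_i$ be the $\kappa$-block of scenery starting at $\sigma_i$, and put $\xi_i=(\omega_{i+1}^{i+k},u_i)$. Let $J$ and $U$ be the empirical distributions of the $\xi_i$ and of the $u_i$.

Given $z$ and $\omega_{-\infty}^i$, the distribution of $\xi_i$ is $\beta_k\times\delta_{u_i}$. The variable $\xi_i$ is determined by $z$ and $\omega_{-\infty}^{i+k}$, so Lemma 1 applies with $w=k$. Let $B$ be the product of a set of entropy-typical $\omega$-blocks with the set of all $\kappa$-blocks that occur in sceneries. Since $R>h$, we can arrange that $(\beta_k\times U)(B)\to1$ and $2k|B|/n\le n^{-c}$ for some $c>0$ and all large $n$. If $Cc>2$, the bounds of Lemma 1 are summable along the $C$th powers. By (2),
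$$|J-\beta_k\times U|\to0\quad\text{a.s.}$$

Restrict both measures to the event that the first letter of the $\omega$-block is the chosen one, and take second marginals. The walk leaves each site exactly once, so this gives $|(\sigma_n/n)\hat\zeta_{\kappa,\sigma_n}-aU|\to0$. Since $\sigma_n/n\to a$, we conclude that
$$|J-\beta_k\times\hat\zeta_{\kappa,\sigma_n}|\to0\quad\text{a.s.} \tag{5}$$

Let $\Psi(\omega_1^k,u)\in A^k$ be the string produced by a walk that starts at the left end of $u$, with a fixed letter used beyond the right end. Then $\Psi(\xi_i)=X_{i+1}^{i+k}$ unless the block contains at least $\kappa$ steps. That event has $\beta_k$-probability $o(1)$. By (5), therefore, $\hat\mu_{k,n}$ is within $o(1)$ of $\Psi(\beta_k\times\hat\zeta_{\kappa,\sigma_n})$ in variation. Likewise $\mu_k$ is within $o(1)$ of $\Psi(\beta_k\times\zeta_\kappa)$. This proves the first inequality.

For the second, use the same independent $\omega$-block with two optimally coupled scenery blocks. The expected time spent at any site is at most $1/a$. The $\bar d$-distance is thus multiplied by at most $\kappa/(ak)$, which is eventually less than 2. □

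For the lower bounds, number the $j$-intervals in each $(j+1)$-interval $0,1,2,\dots$. All of them together form the *full track*, for which we put $(q,D,f_t)=(m_j,1,c_t)$. Those whose number is divisible by $j$ form the *sparse track*, for which we put $(q,D,f_t)=(r_j,j,e_t)$. In either case the track consists of every $D$th interval, and inside a $(j+1)$-interval of type $t$ its types follow $f_t$.

Fix a track and $0<\gamma\le1/5$, and put
$$k_j=\lceil(1+4\gamma)qD\tau_j\rceil. \tag{6}$$
Call the walk *regular* if $|\sigma_i/a-i|\le\ell_j/100$ for $0\le i\le k_j$. By Kolmogorov's inequality, this fails with probability $O(m_j/\ell_j)=o(1)$.

**LEMMA 7.** *For large $j$ there are sets $B_t\subset A^{k_j}$, $1\le t\le N_{j+1}$, with the following properties.*

(a) *The fraction of $t$ for which $y\in B_t$ tends to 0 as $j\to\infty$, uniformly in $y$.*

(b) *Suppose that the walk is regular and that the sites $0,\dots,k_j$ lie in one $(j+1)$-interval, of type $t$. If $y$ differs from $X_1^{k_j}$ at no more than $\gamma q\ell_j/10$ of the times that the walk spends on the track, then $y\in B_t$.*

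PROOF. Write $k,\ell,\tau$ for $k_j,\ell_j,\tau_j$. Consider the time intervals $(p,p+\lceil\tau\rceil]\subset(0,k]$ in which $p$ is a multiple of $\lfloor\ell/100\rfloor$. Given $y\in A^k$, label each of them by the type of a $j$-word nearest in the metric $\operatorname{ed}$ to the trace of $y$ on it. Read in order, the labels form a string $\Lambda(y)$ of length at most $Cm$, where $C$ depends only on $a$.

Let $B_t$ consist of those $y$ for which $\Lambda(y)$ has a common subsequence of length $g=\lceil(1+2\gamma)q\rceil$ with some length-$2q$ substring of $f_t$.

The string $\Lambda(y)$ has at most $(Cm)^{2q}$ subsequences of length $g$. By Lemma 2(c), the fraction in (a) is at most $4j\,(2CmN^{-\gamma})^{2q}$. This tends to 0, because $N_j$ grows faster than any power of $j$.

For (b), consider the $j$-intervals $(b,b+\ell]$ of the track with $\ell\le b\le ak-2\ell$. There are at least $(1+4\gamma)q-5$ and at most $2q$ of them, and their types form a substring of $f_t$. By regularity, the times spent in such an interval form an interval $I\subset(0,k]$ whose ends are within $\ell/100+1$ of $b/a$ and $b/a+\tau$. The trace of $X$ on $I$ is exactly the corresponding $j$-word.

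Let $p$ be the largest multiple of $\lfloor\ell/100\rfloor$ not exceeding $b/a$. For large $j$, the symmetric difference of $I$ and $(p,p+\lceil\tau\rceil]$ has at most $\ell/20$ points. Suppose that $y$ and $X$ differ at no more than $\ell/10$ points of $I$. Then the trace of $y$ on $(p,p+\lceil\tau\rceil]$ is within $\ell/5+\ell/20<\ell/2$ of the word. By Lemma 3, the label at $p$ is the correct type.

At most $\gamma q$ of the intervals contain more than $\ell/10$ errors. For large $j$, at least $g$ intervals remain. They correspond to distinct increasing values of $p$, so $y\in B_t$. □

**LEMMA 8.** *Let $k_j$ be given by* (6), *and let $n_j=o(\ell_{j+1})$ be positive integers.*

(a) *For the full track, $\bar d_{k_j}(\hat\mu_{k_j,n_j},\mu_{k_j})\ge a\gamma/40$ with probability tending to 1.*

(b) *For the sparse track, and any process $\nu$ with alphabet $A$ and $\bar d(\mu,\nu)<a\gamma/40$,*
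$$\limsup_jE\,|\hat\nu_{k_j,n_j}-\nu_{k_j}|\ge1.$$

PROOF. Write $k=k_j$, $n=n_j$ and $\theta=\theta_{j+1}$. With probability tending to 1, the sites $0,\dots,n+k$ lie in one $(j+1)$-interval, whose type is $\theta$. The expected fraction of the $n$ windows in which the shifted walk is not regular tends to 0. By Lemma 7(a) and (4), for any nonrandom distributions $\rho_j$ on $A^{k_j}$,
$$E\,\rho_j(B_\theta)\to0. \tag{7}$$

(a) With probability tending to 1, we have $\mu_k(B_\theta)\le1/4$, and at least $3/4$ of the windows satisfy the conditions of Lemma 7(b) with $t=\theta$. Every coupling of $\hat\mu_{k,n}$ and $\mu_k$ then gives mass at least $1/2$ to pairs that differ in more than $\gamma m\ell_j/10$ places. Since $k\le2m\ell_j/a$, the assertion follows.

(b) Put $\varepsilon=a\gamma/40$. Take a stationary coupling of $X$ with a process $X'$ of law $\nu$ in which $F=\{X_0\ne X_0'\}$ has probability less than $\varepsilon$. Make $X'$ conditionally independent of $(\omega,z)$ given $X$. Then $(T^i\omega,T^{\sigma_i}z,X_i')$ is stationary.

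Let $G_j$ be the event that the site 0 is on the sparse track of stage $j$. The position of 0 in each of its intervals is uniform. The numbers of the successive intervals containing 0 are therefore independent and uniform, so the $G_j$ are independent and $P(G_j)=1/j$. Since $\sum1/j=\infty$,
$$\frac{\sum_{j\le J}1_{G_j}}{\sum_{j\le J}1/j}\to1\quad\text{in }L^2 .$$
Integrating over $F$ shows that $P(F\cap G_j)\le\varepsilon/j$ for infinitely many $j$.

For such $j$, consider the times in a window at which the walk is on the sparse track and $X'$ differs from $X$. Their expected number is at most $k\varepsilon/j\le2r\ell_j\varepsilon/a$. By Markov's inequality, their number exceeds $\gamma r\ell_j/10$ with probability at most $1/2$. Lemma 7(b) gives $E\,\hat\nu_{k,n}(B_\theta)\ge1/2-o(1)$, while $E\,\nu_k(B_\theta)\to0$ by (7). The variational distance is at least twice the difference. □

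PROOF OF THEOREM 2. Put $s_j=\min\{s,j\}$ and choose
$$M_j=\lceil2^{s_jm_j\tau_j}\rceil.$$
Then $\ell_{j+1}\ge2^{c\ell_j}$ for a constant $c>0$, while $\log P_j=2^{O(j\log j)}$. Hence $\log P_j=o(\log\ell_j)$ and $\log\ell_{j+1}\sim s_jm_j\tau_j$. By the choice of $r_j$,
$$\frac{\log\ell_{j+1}}{m_j\tau_j}\to s,\qquad\frac{\log\ell_{j+1}}{jr_j\tau_j}\to v, \tag{8}$$
including the cases in which a limit is infinite. By Lemma 4, $\mu$ is a K-process of entropy $h$.

*Upper bounds.* Let $(\rho,w_j)$ be $(s,m_j-2)$ for the $\bar d$-distance, and $(v,j(r_j-1)-1)$ for the variational distance. We may assume that $\rho<\infty$. Let $R>\rho$, and choose $\gamma\in(0,1)$ with $(1+\gamma)\rho<R$.

With $k$ and $\kappa$ as in Lemma 6, let $j=j(n)$ be the least index such that $\kappa\le w_j\ell_j$. Then $j\to\infty$ and $\kappa>w_{j-1}\ell_{j-1}$. By (8),
$$\log(P_j\ell_j)\sim\frac{\rho\,w_{j-1}\ell_{j-1}}a\le\frac{\rho\kappa}a\sim\frac{(1+\gamma)\rho}R\log n .$$
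Thus $P_j\ell_j=o(\sigma_n)$ almost surely. By Lemmas 5 and 6, the error for $k_R$ tends to 0 almost surely along the $C$th powers.

For general $n$, let $n'\ge n$ be the next $C$th power. Then $n'/n\to1$ and $k_R(n')/k_R(n)\to1$, and changing the number of windows from $n$ to $n'$ moves an empirical distribution by $o(1)$. So (1) gives convergence along all $n$. Hence $S(\mu)\le s$ and $V(\mu)\le v$.

*Lower bounds.* Let $0<R<s$, and choose $\gamma\in(0,1/5]$ with $(1+4\gamma)R<s$. Take $k_j$ from (6) for the full track, and put $n_j=\lceil2^{Rk_j}\rceil$. Then $k_R(n_j)=k_j$ for large $j$, and $n_j=o(\ell_{j+1})$ by (8). By Lemma 8(a), $k_R$ is not $\bar d$-admissible. Hence $S(\mu)=s$.

The same argument, with the sparse track and Lemma 8(b), shows that for each $0<R<v$ there is an $\varepsilon>0$ such that
$$\bar d(\mu,\nu')<\varepsilon\quad\text{implies}\quad V(\nu')\ge R. \tag{9}$$
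Now suppose that $\mu$ is a stationary coding of $\nu$. Some finite coding $\nu'$ of $\nu$ satisfies $\bar d(\mu,\nu')<\varepsilon$. If its half-width is $w$, then
$$|\hat\nu'_{k-2w,n}-\nu'_{k-2w}|\le|\hat\nu_{k,n}-\nu_k|+2w/n .$$
Together with (1), this gives $V(\nu')\le V(\nu)$. So $V(\nu)\ge R$ for every $R<v$. This applies in particular to every process isomorphic to $\mu$, and therefore $V_*(\mu)=V(\mu)=v$. □

REMARK 1. The upper bounds hold almost surely, and the lower bounds exclude even convergence in probability. For these processes the exponents are thus the same under either mode of convergence.

REMARK 2. Marton and Shields derived $\bar d$-admissibility by approximating a process in $\bar d$ with processes for which $V=H$. When $h=s<v$, our $\mu$ satisfies the Ornstein–Weiss conclusion but has no such approximation, by (9) and the $\bar d$-continuity of entropy.

PROOF OF COROLLARY 2. Use the construction with any $h,s,v$, and take $k_j$ from (6) for the full track, with $\gamma=1/5$. This number does not depend on $M_j$. Choose $n_j\ge j$ with $k(n_j)\ge k_j$, and then put $M_j=jn_j$. Lemmas 4 and 8(a) apply.

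At least half of a block of length $k=k(n_j)$ can be cut into blocks of length $k_j$. On each of these, the marginal of $\hat\mu_{k,n_j}$ is within $2k/n_j$ of $\hat\mu_{k_j,n_j}$ in variation. Hence
$$\bar d_k(\hat\mu_{k,n_j},\mu_k)\ge\tfrac12\bigl(\bar d_{k_j}(\hat\mu_{k_j,n_j},\mu_{k_j})-k/n_j\bigr).$$
So $k(n)$ is not $\bar d$-admissible for $\mu$. By Theorem 1, it is not $\bar d$-admissible for any isomorphic process. □

PROOF OF THEOREM 3. Suppose that $\bar d(\mu,\nu)<a/1000$, and couple $X'$, of law $\nu$, with $(\omega,z)$ as in Lemma 8(b). Put $\ell=\lceil4\varepsilon_{j-1}\ell_j\rceil$ and $n=\lceil\ell/a\rceil$. Then $\ell\to\infty$ and $n=o(\ell_j)$. For $y\in A^n$, choose a length-$\ell$ substring of a $j$-word that is nearest to the trace of $y$, and let $t(y)$ be the type of that word.

With probability tending to 1, the sites $0,\dots,3n$ lie in one $j$-interval and $|\sigma_n-\ell|\le\ell/10$. By Markov's inequality, $X$ and $X'$ differ at more than $\ell/10$ of the times $1,\dots,n$ with probability at most $1/100+o(1)$. Outside these exceptional events, the trace of $(X')_1^n$ is within $3\ell/10$ of $z_1^\ell$, and Lemma 3 gives $t((X')_1^n)=\theta_j$. The same reasoning applies to $(X')_{2n+1}^{3n}$.

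Let $E$ and $F$ be the events that $t$ is even on the first and on the second of these blocks. For large $j$, each differs from $\{\theta_j\text{ is even}\}$ by an event of probability at most $1/50$. By (4), that event has probability $1/2+o(1)$. So $P(E\cap F)-P(E)P(F)>1/8$ for large $j$. The gap $n$ between the blocks tends to infinity, so $\nu$ is not strongly mixing.

Finite codings of a strongly mixing sequence are strongly mixing, and every finite-alphabet stationary coding is a $\bar d$-limit of finite codings. This gives the remaining assertions. □

**4. The training sequence problem.** One motivation of Marton and Shields was the design of a system from a training sample, for later use on an independent sample path. By Theorem 2, entropy gives no upper bound on the length of sample whose block frequencies will serve this purpose, even for a K-process and even with the best choice of generator. Theorem 4 says that the situation changes if the system is run on the continuation of the training path.

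The proof compares entropies at successive scales. It is in the spirit of the entropy decrement argument of Tao (2016) and of the prediction at a random scale of Drucker (2013). The estimate (11) is a version in mean of the empirical entropy theorem of Ornstein and Weiss (1990).

PROOF OF THEOREM 4. Write $\mathsf H(p)$ for the entropy of a probability vector, and put
$$\phi_k(n)=E\,\mathsf H(\hat\mu_{k,n}),\qquad\Delta_k(n)=E\,|\hat\mu_{k,n}(x)-\hat\mu_{k,n}(T^nx)|^2.$$
If $U$ and $U'$ are the two distributions in $\Delta_k(n)$, then $\hat\mu_{k,2n}=(U+U')/2$. The entropy of this average exceeds the average of the two entropies by the mean divergence of $U$ and $U'$ from $(U+U')/2$. By Pinsker's inequality, this is at least $|U-U'|^2/8$. Stationarity gives
$$\Delta_k(n)\le8\bigl(\phi_k(2n)-\phi_k(n)\bigr). \tag{10}$$
By concavity, $\phi_k(n)\le\mathsf H(\mu_k)=kH+o(k)$ for all $n$. We claim that
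$$\phi_k(n)\ge kH-o(k),\quad\text{uniformly for }n\ge2^{k(H+\varepsilon/2)}. \tag{11}$$

Let $p_i$ be the conditional distribution of $x_i^{i+k-1}$ given $x_{-\infty}^{i-1}$, and put $\bar p=n^{-1}\sum_{i=1}^np_i$. Then $E\bar p=\mu_k$, and by concavity $E\,\mathsf H(\bar p)\ge E\,\mathsf H(p_1)=kH$. Choose sets $B\subset A^k$ with $|B|\le2^{k(H+\varepsilon/4)}$ and $\mu_k(B)\to1$. Lemma 1, with $w=k$, and (2) give $E|\hat\mu_{k,n}-\bar p|\to0$ uniformly in the stated range. By Fano's inequality,
$$|\mathsf H(\hat\mu_{k,n})-\mathsf H(\bar p)|\le|\hat\mu_{k,n}-\bar p|\,k\log|A|+1 .$$
This proves (11).

Now put $\lambda=(H+\varepsilon)/(H+\varepsilon/2)>1$ and $\delta_i=\Delta_{k_{H+\varepsilon}(2^i)}(2^i)$. Given a large integer $J$, let $k=\lfloor J/(H+\varepsilon/2)\rfloor$. For $J\le i\le\lambda J$ we have $k_{H+\varepsilon}(2^i)\le k$, so $\delta_i\le\Delta_k(2^i)$ by (1). Summing (10) and using (11), we obtain
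$$\sum_{J\le i\le\lambda J}\delta_i\le8\bigl(\mathsf H(\mu_k)-\phi_k(2^J)\bigr)=o(J).$$
The Cesàro means of the $\delta_i$ therefore tend to 0. Hence $\delta_i\to0$ along a set of density 1. □

Entropy thus bounds the time a sample path needs to become representative of its own near future, at most scales. The time it needs to become representative of the whole process is measured by $S$ and $V_*$, which entropy does not determine. One difference between these two invariants remains. Any finite generator computes $S$, whereas we do not know a formula for $V_*$ in terms of a single arbitrary generator.

## REFERENCES

AUSTIN, T. (2014). Scenery entropy as an invariant of RWRS processes. arXiv:1405.1468.

DRUCKER, A. (2013). High-confidence predictions under adversarial uncertainty. *ACM Trans. Comput. Theory* **5** Article 12.

FELDMAN, J. (1976). New K-automorphisms and a problem of Kakutani. *Israel J. Math.* **24** 16–38.

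FERENCZI, S. (1997). Measure-theoretic complexity of ergodic systems. *Israel J. Math.* **100** 189–207.

KATOK, A. and THOUVENOT, J.-P. (1997). Slow entropy type invariants and smooth realization of commuting measure-preserving transformations. *Ann. Inst. H. Poincaré Probab. Statist.* **33** 323–338.

MARTON, K. and SHIELDS, P. C. (1994). Entropy and the consistent estimation of joint distributions. *Ann. Probab.* **22** 960–977.

MARTON, K. and SHIELDS, P. C. (1996). Correction: Entropy and the consistent estimation of joint distributions. *Ann. Probab.* **24** 541–545.

MEILIJSON, I. (1974). Mixing properties of a class of skew-products. *Israel J. Math.* **19** 266–270.

ORNSTEIN, D. and SHIELDS, P. (1973). An uncountable family of K-automorphisms. *Adv. in Math.* **10** 63–88.

ORNSTEIN, D. and WEISS, B. (1990). How sampling reveals a process. *Ann. Probab.* **18** 905–930.

ORNSTEIN, D. and WEISS, B. (2007). Entropy is the only finitely observable invariant. *J. Mod. Dyn.* **1** 93–105.

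SHIELDS, P. (1993). Waiting times: positive and negative results on the Wyner–Ziv problem. *J. Theoret. Probab.* **6** 499–519.

SHIELDS, P. (1996). *The Ergodic Theory of Discrete Sample Paths.* Amer. Math. Soc., Providence, RI.

STEIF, J. (1997). Consistent estimation of joint distributions for sufficiently mixing random fields. *Ann. Statist.* **25** 293–304.

TAO, T. (2016). The logarithmically averaged Chowla and Elliott conjectures for two-point correlations. *Forum Math. Pi* **4** e8.
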